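\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\toP}{\overset{\PP}{\longrightarrow}}
\newcommand{\toL}{\overset{\mathcal{L}}{\longrightarrow}}
\DeclareMathOperator{\vect}{vec}

\title{A Short Proof of the Central Limit Theorem for Drift Estimators of Multivariate Continuous-time Autoregressive Processes}
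\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lucchese, Pakkanen and Veraart estimate the drift of a L\'evy-driven multivariate continuous-time autoregressive process from irregularly spaced data, using finite differences and thresholded increments. They prove that the estimator is consistent and has the same Gaussian limit as the continuous-time maximum likelihood estimator. We give a short, self-contained proof of this theorem. Its main step is a deterministic inequality for the thresholding map, which treats finite and infinite jump activity together. The finite differences are controlled by a one-line recursion, and no intermediate estimators are needed. In the infinite activity case the proof also removes the fourth moment hypothesis, admits threshold exponents up to $1/2$ instead of $1/4$, and weakens the condition on the sampling frequency. Short proofs of the continuous-time result and of the version for graph-structured coefficients are included.
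\end{abstract}

\noindent\textit{Mathematics Subject Classification 2020:} 62F12, 62M05, 60G51.\\
\textit{Keywords:} Continuous-time autoregression, L\'evy process, Drift estimation, Thresholding, Finite differences, Asymptotic normality.

\section{Introduction}

\subsection{Motivation: from continuous records to thresholded increments}

Consider a $d$-dimensional L\'evy process $L$ with a non-degenerate Brownian part. The Ornstein--Uhlenbeck (OU) equation $dY_s=-AY_s\,ds+dL_s$ is the case $p=1$ of the formal equation
\[
D^pY+A_1D^{p-1}Y+\dots+A_pY=DL,
\]
in which $D$ is the time derivative. Its solutions are the multivariate continuous-time autoregressive (MCAR) processes, a subclass of the models of \citet{MS}. Stack $D^{p-1}Y,\dots,Y$ into a vector $X$, and put $V=D^{p-1}Y$ and $\A=(A_1,\dots,A_p)$. The equation then becomes a linear regression,
\begin{equation}\label{eq:regression}
dV_s=-\A X_s\,ds+dL_s .
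\end{equation}
Given a continuous record, the maximum likelihood estimator removes the jumps and the known drift of $L$ from $V$, and regresses what remains on $X$.

Discrete data reveal neither the derivatives nor the jumps. \citet{LPV}, henceforth LPV, estimate the derivatives by finite differences on the observation grid. They then take increments over a coarser grid and discard those that exceed a threshold. Their main result, Theorems 4.3 and 4.4 of that paper, says that the resulting estimator is consistent and has the same limit law as the maximum likelihood estimator, which is the subject of their Theorem 3.1.

\subsection{Contributions and literature review}

We reprove these three theorems without using any of the lemmas of LPV. The central observation concerns the thresholding map $\varphi_\nu(x)=x\ind{|x|\le\nu}$:
\[
\big|\varphi_\nu(c+j)-c\ind{|j|<2\nu}\big|\le |j|\ind{|j|<2\nu}
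\qquad\text{whenever } |c|\le\nu/2 .
\]
We take for $j$ the whole jump part of an increment, and for $c$ everything else. The estimator's decision to keep an increment depends on the state, the Brownian motion, the jumps and the finite difference errors. The inequality replaces it by a decision that depends on $j$ alone, and is therefore independent of the current state and of the Brownian increment. Three moment bounds then settle the thresholding error, whatever the jump activity. Table~\ref{tab:compare} lists this and the other simplifications.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{2.5cm}|p{6.2cm}|p{5.2cm}|}
\hline
Step & LPV & This paper\\ \hline
Likelihood & Stopped martingale problems and local uniqueness (Appendix C.1) & Girsanov's theorem given the jumps (Proposition~\ref{prop:likelihood})\\ \hline
Derivatives & Sums over compositions and binomial identities (Appendices D.2, F) & One recursion (Lemma~\ref{lem:differences})\\ \hline
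Thresholding & Separate analyses for finite and infinite activity (Appendices D.4, D.5) & One inequality and three bounds (Lemmas~\ref{lem:inequality}, \ref{lem:threshold})\\ \hline
Assembly & Two intermediate estimators (Lemma 4.1, Appendices D.1, D.3) & One identity, Equation~\eqref{eq:identity}\\ \hline
\end{tabular}
\caption{The steps of the two proofs. Numbers in LPV refer to the arXiv version of July 2023.}
\label{tab:compare}
\end{table}

The argument also needs less. Let $t$ be the horizon, $h$ the mesh of the coarser grid and $\beta$ the threshold exponent. For infinite activity LPV require a finite fourth moment, $\beta<1/4$ and $th^{1-4\beta}\to0$. We require a finite second moment, $\beta<1/2$ and $th^{1-2\beta}\to0$, with the remaining hypotheses unchanged.

\paragraph{Thresholding and drift estimation}
The use of thresholds to separate jumps from a continuous component was developed by \citet{Mancini} and \citet{SY}, among others. \citet{Mai} applied it to the drift of an OU process, and \citet{CV} to the multivariate case, in the Kronecker product form that we also use. The proof of LPV extends and amends the approach of these two papers. \citet{GLM} treat scalar nonlinear equations with moments of all orders, under weaker sampling conditions. Their hypothesis on the first absolute moment of the small jumps is the closest precedent for our Assumption~\ref{ass:threshold}(ii). The last four works all treat finite and infinite activity separately.

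We borrow several devices from this literature. One is to work on the event that every continuous increment lies below the threshold; see \citet{Mancini} and \citet[Lemmas 3.7 and 3.8]{Mai}. Pointwise inequalities for truncated increments and orthogonality of martingale differences are also standard tools in high-frequency statistics \citep{JP}. Our contribution is the particular inequality above and the proof it permits.

\paragraph{Estimation of CAR coefficients}
\citet{BDY} derived the continuous-time likelihood of a Gaussian CAR process from Girsanov's theorem, and we apply their method conditionally on the jumps. \citet[Proposition 5.3]{BS} bounded the error of forward differences with equal steps. The estimator studied here, the two-grid scheme and the statement of Lemma~\ref{lem:differences} are due to LPV. \citet{ChenV} have since applied the results of LPV to edge-indexed network time series.

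\paragraph{Outline of paper}
Section~\ref{sec:model} sets up the model and Section~\ref{sec:continuous} treats continuous observations. Section~\ref{sec:discrete} proves the main result, Theorem~\ref{thm:main}, and deduces Theorems 4.3 and 4.4 of LPV from it. Section~\ref{sec:graph} covers graph-structured coefficients and Section~\ref{sec:conclusions} concludes. Appendix~\ref{app:prelim} states the two classical theorems that we quote.

\section{Multivariate continuous-time autoregressive processes}\label{sec:model}

We write $|\cdot|$ for the Euclidean norm of a vector or matrix, and $\|Z\|_2=(\E|Z|^2)^{1/2}$. The operator $\vect$ stacks columns, so that $\vect(BCD)=(D^\T\otimes B)\vect C$. Constants implied by $\lesssim$ do not depend on time arguments or grid indices.

Let $L$ have L\'evy measure $F$, and fix a decomposition
\begin{equation}\label{eq:levy}
L_s=bs+W_s+J_s .
\end{equation}
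Here $W$ is a Brownian motion with covariance $\Sigma$, and $J$ is an independent L\'evy process without Gaussian part. A linear term can be moved between $bs$ and $J_s$. We allow any choice, and return to the two choices of LPV in Section~\ref{sec:activity}. The law of $L$ and the vector $b$ are known.

\begin{assumption}\label{ass:levy}
$\E|L_1|^2<\infty$, and $\Sigma$ is positive definite.
\end{assumption}

This is Assumption 1 of LPV, and it is in force throughout.

\begin{definition}[MCAR process]
Let $\A=(A_1,\dots,A_p)\in\R^{d\times pd}$, and let $X_0$ be independent of $L$. The state process is the unique solution of
\begin{equation}\label{eq:state}
dX_s=\mathcal AX_s\,ds+\mathcal E\,dL_s,\qquad
\mathcal A=\begin{pmatrix}-A_1\ \cdots\ -A_{p-1}&-A_p\\ I_{(p-1)d}&0\end{pmatrix},\quad
\mathcal E=\begin{pmatrix}I_d\\0\end{pmatrix}.
\end{equation}
The MCAR($p$) process $Y$ is the last $d$-dimensional block of $X$.
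\end{definition}

Each of the first $p-1$ blocks of $X$ is the right derivative of the next. The blocks are thus $V=D^{p-1}Y,\dots,DY,Y$, and \eqref{eq:regression} holds. LPV list the same blocks in the opposite order.

Call $\A$ \emph{stable} if all eigenvalues of $\mathcal A$ have negative real part. In that case, with $L$ extended to negative times, the stationary solution is
\[
\bar X_s=\int_{-\infty}^s e^{(s-u)\mathcal A}\mathcal E\,dL_u .
\]
It is square-integrable, and we put $\Gamma=\E[\bar X_0\bar X_0^\T]$. For a stationary process, integrating \eqref{eq:state} gives
\begin{equation}\label{eq:regularity}
\|X_s\|_2\lesssim1,\qquad
\|X_u-X_s\|_2\lesssim|u-s|^{1/2},\qquad
\|D^kY_u-D^kY_s\|_2\lesssim|u-s|\quad(k\le p-2).
\end{equation}

\section{Continuous observations: maximum likelihood}\label{sec:continuous}

Let $\A^*$ be the true parameter. The process $J$ is determined by its jumps, which are those of $V$. Hence $V^c_s=V_s-V_0-bs-J_s$ can be computed from the observed path without knowing $\A^*$. Define
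\[
G_t=\int_0^tX_sX_s^\T\,ds,\qquad
S_t=\int_0^t dV^c_s\,X_{s-}^\T,\qquad
N_t=\int_0^t dW_s\,X_{s-}^\T .
\]
By \eqref{eq:regression} we have $N_t=S_t+\A^*G_t$. The statistics used by LPV are
\begin{equation}\label{eq:H}
H_t=-\vect(\Sigma^{-1}S_t),\qquad [H]_t=G_t\otimes\Sigma^{-1}.
\end{equation}

\subsection{The likelihood}

\begin{proposition}\label{prop:likelihood}
Let $\PP^t_{\A}$ be the law of the state process on $[0,t]$ with parameter $\A$ and a fixed starting point $x_0$. Then $\PP^t_{\A}$ is equivalent to $\PP^t_0$, with density
\[
\Lambda=\exp\Big\{\vect(\A)^\T H_t-\tfrac12\vect(\A)^\T[H]_t\vect(\A)\Big\}.
\]
\end{proposition}

\begin{proof}
Let $X$ have parameter $0$ under $\PP$. Then $V^c=W$, and $\Lambda$ is the Girsanov exponential of $f_s=-\A X_{s-}$. Condition on the path of $J$. The blocks of $X$ are $V_s=V_0+bs+W_s+J_s$ and its iterated primitives. So $|f_s|\le C(1+\sup_{u\le s}|W_u|)$ on $[0,t]$, with $C$ depending on $J$ but not on $W$.

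By Theorem~\ref{thm:girsanov}, $\E[\Lambda\mid J]=1$, and under $\Lambda\cdot\PP$ the process $W'=W+\int_0^\cdot\A X_s\,ds$ is, given $J$, a Brownian motion with covariance $\Sigma$. Therefore $L'_s=bs+W'_s+J_s$ has, under $\Lambda\cdot\PP$, the original law of $L$. Since $dV=-\A X\,ds+dL'$, uniqueness for \eqref{eq:state} shows that $X$ has law $\PP^t_{\A}$ under $\Lambda\cdot\PP$. Finally, $\Lambda$ is a strictly positive function of the path of $X$.
\end{proof}

\subsection{Asymptotics of the maximum likelihood estimator}

\begin{theorem}\label{thm:continuous}
Let $X_0$ be deterministic or random. Almost surely, for every $t>0$, the likelihood given $X_0$ has the unique maximizer
\[
\A^{\mathrm{ML}}_t=\vect^{-1}\big([H]_t^{-1}H_t\big)=-S_tG_t^{-1}.
\]
If $\A^*$ is stable, then $\Gamma$ is positive definite and, as $t\to\infty$,
\begin{equation}\label{eq:limits}
t^{-1}G_t\toP\Gamma,\qquad
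t^{-1/2}\vect N_t\toL\mathcal N(0,\Gamma\otimes\Sigma).
\end{equation}
Consequently $t^{-1}[H]_t\toP\mathcal H_\infty:=\Gamma\otimes\Sigma^{-1}$, and
\[
\A^{\mathrm{ML}}_t\toP\A^*,\qquad
\sqrt t\,\vect(\A^{\mathrm{ML}}_t-\A^*)\toL\mathcal N(0,\mathcal H_\infty^{-1}).
\]
\end{theorem}

\begin{proof}
For each rational $a>0$, choose partitions of $[0,a]$ with vanishing mesh along which the realized covariation of $V$ converges almost surely. The limit is $[L]_a\ge a\Sigma$. Thus, outside a single null set, no process $v^\T V$ with $v\ne0$ is Lipschitz on any interval $[0,a]$.

If $G_t$ is singular, then $\sum_{l\le k}v_l^\T D^lY=0$ on $[0,t)$ for some $k\le p-1$ and vectors $v_0,\dots,v_k$ with $v_k\ne0$. Differentiating $p-1-k$ times expresses $v_k^\T V$ linearly in $Y,\dots,D^{p-2}Y$, which are locally Lipschitz. This is a contradiction. So $G_t$ is positive definite, and maximizing the strictly concave quadratic $\log\Lambda$ gives the first claim.

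Let $\A^*$ be stable, and suppose first that $X=\bar X$. Then $\Gamma=\E G_1$ is positive definite. The matrix $G_{n+1}-G_n$ is a fixed function of the $n$-th shift of an i.i.d.\ sequence, namely the increment paths of $L$ over unit intervals. Birkhoff's theorem and the monotonicity of $G_t$ give $t^{-1}G_t\to\Gamma$ almost surely. Any other solution differs from $\bar X_s$ by $e^{s\mathcal A}(X_0-\bar X_0)$, which is square-integrable over $s\ge0$. By the Cauchy--Schwarz inequality the limit is the same.

The continuous local martingale $\vect N_t$ has bracket $G_t\otimes\Sigma$, so Theorem~\ref{thm:clt} completes the proof of \eqref{eq:limits}. The rest follows from Slutsky's lemma and
\begin{equation}\label{eq:error}
\sqrt t\,(\A^{\mathrm{ML}}_t-\A^*)=-(t^{-1/2}N_t)(t^{-1}G_t)^{-1},
\end{equation}
the limiting covariance being $\Gamma^{-1}\otimes\Sigma=\mathcal H_\infty^{-1}$.
\end{proof}

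\section{Discrete observations: the thresholded estimator}\label{sec:discrete}

From now on $\A^*$ is stable, $X$ is stationary, and $t\to\infty$ along a sequence. We observe $Y$ on a deterministic partition $\mathcal P_t=\{0=s_0<\dots<s_{n_t}=t\}$ with mesh $\delta$. Let $\mathcal Q_t=\{0=u_0<u_1<\dots\}\subseteq\mathcal P_t$ be a coarser partition of $[0,t]$, with steps $h_m=u_{m+1}-u_m$ and mesh $h$. The dependence of these quantities on $t$ is suppressed.

The forward difference operator on $\mathcal P_t$ is
\[
(\hat Df)_{s_n}=\frac{f_{s_{n+1}}-f_{s_n}}{s_{n+1}-s_n}.
\]
Let $\hat X$ have the blocks $\hat V=\hat D^{p-1}Y,\dots,\hat DY,Y$. Put $m_t=\max\{m:u_m\le s_{n_t-p}\}$; sums and maxima over $m$ run over $0\le m<m_t$. Given exponents $\beta_1,\dots,\beta_d$, the de-trended increments and their thresholded coordinates are
\[
z_m=\hat V_{u_{m+1}}-\hat V_{u_m}-bh_m,\qquad
\tilde z_m^{(i)}=z_m^{(i)}\ind{|z_m^{(i)}|\le h_m^{\beta_i}} .
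\]
The estimator is
\begin{equation}\label{eq:estimator}
\hat\A_t=-\hat S_t\hat G_t^{-1},\qquad
\hat S_t=\sum_m\tilde z_m\hat X_{u_m}^\T,\qquad
\hat G_t=\sum_mh_m\hat X_{u_m}\hat X_{u_m}^\T,
\end{equation}
with an arbitrary value when $\hat G_t$ is singular. Define $\hat H_t$ and $[\hat H]_t$ from $\hat S_t$ and $\hat G_t$ as in \eqref{eq:H}. Then $\vect\hat\A_t=[\hat H]_t^{-1}\hat H_t$, which is the form in which LPV define it.

\subsection{Approximating the derivatives}

Let $\rho_{\mathcal P}$ and $\rho_{\mathcal Q}$ be the ratios of the shortest to the longest step in the two partitions.

\begin{assumption}\label{ass:sampling}
As $t\to\infty$,
\[
th\to0,\qquad
1-\rho_{\mathcal P}^{\,p-1}=O(\delta^{p-3/2}),\qquad
\liminf\rho_{\mathcal Q}>0,\qquad
\delta=o(h^2/t).
\]
\end{assumption}

These are Assumptions 2--5 of LPV, except that $\rho_{\mathcal Q}$ need not converge. Putting $\varepsilon=h/\sqrt t$, they give
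\begin{equation}\label{eq:scales}
h^{3/2}+\delta^{1/2}=o(\varepsilon),\qquad
m_t\lesssim t/h,\qquad
t-u_{m_t}\le h+p\delta\lesssim h .
\end{equation}
All estimates below hold for large $t$, uniformly in the grid indices. Since $m_t\varepsilon\lesssim\sqrt t$, we may use the following rule:
\begin{equation}\label{eq:rule}
\text{a sum over $m$ whose terms are $o(\varepsilon)$ in $L^1$ is $o_\PP(\sqrt t)$.}
\end{equation}

\begin{lemma}\label{lem:differences}
Under Assumption~\ref{ass:sampling}, $\|\hat D^kY_{s_n}-D^kY_{s_n}\|_2\lesssim\delta^{1/2}$ for $0\le k\le p-1$ and $n\le n_t-k$.
\end{lemma}

\begin{proof}
We may assume $p\ge2$, so that $1-\rho_{\mathcal P}\lesssim\delta^{p-3/2}\to0$. We compare $\hat D$ with the equal-step operator $(\nabla f)_s=(f_{s+\delta}-f_s)/\delta$, whose powers are averages of derivatives:
\[
\nabla^kY_s=\int_{[0,1]^k}D^kY_{s+\delta(v_1+\dots+v_k)}\,dv .
\]
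By \eqref{eq:regularity}, $\|\nabla^kY_s-D^kY_s\|_2\lesssim\delta^{1/2}$. Moreover, for $k\le p-2$ the process $f=\nabla^kY$ satisfies $\|f_u-f_s\|_2\lesssim|u-s|$. Hence
\[
(\nabla f-\hat Df)_{s_n}
=\frac{f_{s_n+\delta}-f_{s_{n+1}}}{\delta}-\Big(1-\frac{s_{n+1}-s_n}{\delta}\Big)(\hat Df)_{s_n}
\]
has $L^2$ norm $O(1-\rho_{\mathcal P})$. Let $a_k=\max_n\|(\hat D^kY-\nabla^kY)_{s_n}\|_2$. The identity
\[
\hat D^{k+1}Y-\nabla^{k+1}Y=\hat D(\hat D^kY-\nabla^kY)+(\hat D-\nabla)\nabla^kY
\]
yields the recursion $a_{k+1}\lesssim a_k/\delta+(1-\rho_{\mathcal P})$. As $a_0=0$, we obtain $a_k\lesssim(1-\rho_{\mathcal P})\delta^{1-k}\lesssim\delta^{1/2}$ for $k\le p-1$.
\end{proof}

Let $w_m$ and $j_m$ be the increments of $W$ and $J$ over $(u_m,u_{m+1}]$. They are independent of each other and of the past up to time $u_m$, in particular of $X_{u_m}$. By \eqref{eq:regression} and \eqref{eq:levy},
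\[
z_m=w_m+j_m+r_m,\qquad
r_m=-\A^*\int_{u_m}^{u_{m+1}}X_s\,ds+(\hat V-V)_{u_{m+1}}-(\hat V-V)_{u_m}.
\]
Lemma~\ref{lem:differences}, \eqref{eq:regularity} and \eqref{eq:scales} give
\begin{equation}\label{eq:remainder}
\|r_m+h_m\A^*\hat X_{u_m}\|_2\lesssim h^{3/2}+\delta^{1/2}=o(\varepsilon),
\qquad\text{and hence}\qquad \|r_m\|_2\lesssim h .
\end{equation}
Nothing else about $r_m$ will be used. In particular, it does not matter that forward differences look into the future.

\subsection{Thresholding the jumps}

\begin{assumption}\label{ass:threshold}
For each $i=1,\dots,d$,
\begin{itemize}
\item[(i)] $\beta_i\in(0,1/2)$ and $th^{1-2\beta_i}\to0$;
\item[(ii)] $\max_m\E\Big[|j_m^{(i)}|\ind{|j_m^{(i)}|<2h_m^{\beta_i}}\Big]=o(\varepsilon)$.
\end{itemize}
\end{assumption}

Condition (ii) says that the jump increments which are small enough to pass the threshold contribute little in total. Section~\ref{sec:activity} derives it from the hypotheses of LPV.

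\begin{lemma}\label{lem:inequality}
Let $\nu>0$ and $\varphi_\nu(x)=x\ind{|x|\le\nu}$. For all real $c$ and $j$ with $|c|\le\nu/2$,
\[
\big|\varphi_\nu(c+j)-c\ind{|j|<2\nu}\big|\le|j|\ind{|j|<2\nu}.
\]
\end{lemma}

\begin{proof}
If $|j|\ge2\nu$, then $|c+j|>\nu$ and both sides vanish. Let $|j|<2\nu$. If $|c+j|\le\nu$, the left side is $|j|$. If $|c+j|>\nu$, it is $|c|\le\nu/2<|j|$.
\end{proof}

\begin{lemma}\label{lem:threshold}
Under Assumptions~\ref{ass:sampling} and~\ref{ass:threshold},
\[
\sum_m(\tilde z_m-w_m-r_m)X_{u_m}^\T=o_\PP(\sqrt t).
\]
\end{lemma}

\begin{proof}
Fix a coordinate $i$ and drop it from the notation, so that $\tilde z_m,w_m,j_m,r_m$ are scalars. Put
\[
\nu_m=h_m^\beta,\qquad I_m=\ind{|j_m|\ge2\nu_m},\qquad q=h^{1-2\beta}=o(1/t).
\]
We have $h/\nu_m^2\lesssim q$ and $\E j_m^2\lesssim h$. Markov's inequality and \eqref{eq:remainder} therefore give, for any fixed $k\in\mathbb N$,
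\[
\E I_m\lesssim q,\qquad
\PP(|r_m|>\nu_m/4)\lesssim hq,\qquad
\PP(|w_m|>\nu_m/4)\lesssim\E w_m^{2k}/\nu_m^{2k}\lesssim q^k .
\]
Choose $k$ with $(k-1)(1-2\beta)\ge1$, so that $q^k\le hq$. The event $\Omega_t$ that $|w_m+r_m|\le\nu_m/2$ for all $m$ then satisfies $\PP(\Omega_t^c)\lesssim m_thq\lesssim tq\to0$.

On $\Omega_t$, Lemma~\ref{lem:inequality} with $c=w_m+r_m$ gives
\[
\Big|\sum_m(\tilde z_m-w_m-r_m)X_{u_m}\Big|
\le\sum_m|j_m|(1-I_m)|X_{u_m}|+\sum_m|r_m|I_m|X_{u_m}|+\Big|\sum_mw_mI_mX_{u_m}\Big| .
\]
We bound the three terms on the right on the whole probability space.
\begin{itemize}
\item By independence and Assumption~\ref{ass:threshold}(ii), each term of the first sum has mean $o(\varepsilon)$.
\item By the Cauchy--Schwarz inequality and the independence of $I_m$ and $X_{u_m}$, each term of the second sum has mean at most $\|r_m\|_2\|I_mX_{u_m}\|_2\lesssim h\sqrt q=o(\varepsilon)$.
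\item The terms $w_mI_mX_{u_m}$ are martingale differences, because $w_m$ is centred and independent of $I_m$ and the past. Their sum has second moment $\sum_m\E w_m^2\,\E I_m\,\E|X_0|^2\lesssim tq\to0$.
\end{itemize}
The lemma follows from \eqref{eq:rule}.
\end{proof}

\subsection{Consistency and asymptotic normality}

\begin{theorem}\label{thm:main}
Let $Y$ be a stationary MCAR($p$) process with stable parameter $\A^*$, and let Assumptions~\ref{ass:levy}--\ref{ass:threshold} hold. Then, as $t\to\infty$, the estimator \eqref{eq:estimator} is
\begin{itemize}
\item consistent: $\hat\A_t\toP\A^*$;
\item asymptotically normal: $\sqrt t\,\vect(\hat\A_t-\A^*)\toL\mathcal N(0,\mathcal H_\infty^{-1})$.
\end{itemize}
Here $\mathcal H_\infty=\Gamma\otimes\Sigma^{-1}$ is positive definite, and $t^{-1}[\hat H]_t\toP\mathcal H_\infty$.
\end{theorem}

\begin{proof}
Put $\hat N_t=\hat S_t+\A^*\hat G_t$. When $\hat G_t$ is invertible, $\hat\A_t-\A^*=-\hat N_t\hat G_t^{-1}$, just as in \eqref{eq:error}. It therefore suffices to show that $(\hat G_t,\hat N_t)$ has the limits \eqref{eq:limits}, and for this it is enough that
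\[
\hat G_t-G_t=o_\PP(t),\qquad \hat N_t-N_t=o_\PP(\sqrt t).
\]

For $s\in[u_m,u_{m+1}]$, Lemma~\ref{lem:differences} and \eqref{eq:regularity} give $\|\hat X_{u_m}-X_s\|_2\lesssim\sqrt h$. By the Cauchy--Schwarz inequality and \eqref{eq:scales}, $\E|\hat G_t-G_t|\lesssim t\sqrt h+h=o(t)$.

Next, $\hat N_t=\sum_me_m\hat X_{u_m}^\T$ with the residuals $e_m=\tilde z_m+h_m\A^*\hat X_{u_m}$. These satisfy $\|e_m\|_2\lesssim1$, since the thresholds are eventually at most $1$. Write
\begin{equation}\label{eq:identity}
\begin{split}
\hat N_t-N_t
&=\sum_me_m(\hat X_{u_m}-X_{u_m})^\T+\sum_m(r_m+h_m\A^*\hat X_{u_m})X_{u_m}^\T\\
&\quad+\sum_m(\tilde z_m-w_m-r_m)X_{u_m}^\T+\Big(\sum_mw_mX_{u_m}^\T-N_t\Big).
\end{split}
\end{equation}
The terms of the first two sums are $o(\varepsilon)$ in $L^1$, by the Cauchy--Schwarz inequality together with Lemma~\ref{lem:differences} and \eqref{eq:remainder} respectively. So \eqref{eq:rule} applies to both. The third sum is $o_\PP(\sqrt t)$ by Lemma~\ref{lem:threshold}. By It\^o's isometry, the second moment of the last bracket is at most a constant times
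\[
\sum_m\int_{u_m}^{u_{m+1}}\|X_s-X_{u_m}\|_2^2\,ds+(t-u_{m_t})\lesssim th\to0 .\qedhere
\]
\end{proof}

\subsection{Conditions on the jumps}\label{sec:activity}

It remains to check that the hypotheses of Theorems 4.3 and 4.4 of LPV imply Assumption~\ref{ass:threshold}(ii). In both proofs we fix a coordinate, drop its index from the processes and exponents, and write $s=h_m$ and $\nu=s^\beta$. Thus $j_m$ has the law of $J_s$. A scalar compound Poisson process $U$ with L\'evy measure $F_U$ has two or more jumps in $[0,s]$ with probability $O(s^2)$. Hence, uniformly in $a>0$,
\begin{equation}\label{eq:poisson}
\PP(0<|U_s|<a)\le s\,F_U\{0<|x|<a\}+O(s^2).
\end{equation}

\subsubsection{Finite jump activity}

Let $F(\R^d)<\infty$, and let $J$ in \eqref{eq:levy} be the sum of the jumps of $L$.

\begin{corollary}\label{cor:finite}
The conclusions of Theorem~\ref{thm:main} hold under Assumptions~\ref{ass:levy}, \ref{ass:sampling} and~\ref{ass:threshold}(i) if, for each $i$,
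\[
t\,F\{x:0<|x_i|<2h^{\beta_i}\}\to0 .
\]
\end{corollary}

\begin{proof}
By \eqref{eq:poisson}, $\E\big[|J_s|\ind{|J_s|<2\nu}\big]\le2\nu\,\PP(0<|J_s|<2\nu)=o(h/t)+O(h^2)=o(\varepsilon)$.
\end{proof}

\begin{remark}
Assumption 6 of LPV consists of Assumption~\ref{ass:threshold}(i) and the displayed condition, written for the normalized jump distribution. So Corollary~\ref{cor:finite} is their Theorem 4.3. The de-trending vector $b$ is here the drift of $L$ without truncation. LPV denote it by $\tilde{\mathbf b}$, and it is the vector used in their proof of that theorem.
\end{remark}

\subsubsection{Infinite jump activity}

Now let $F$ be arbitrary, and take $J=U+M$ from the L\'evy--It\^o decomposition. That is, $U$ is the sum of the jumps of norm greater than $1$, and the martingale $M$, independent of $U$, is the compensated sum of the others.

\begin{corollary}\label{cor:infinite}
The conclusions of Theorem~\ref{thm:main} hold under Assumptions~\ref{ass:levy}, \ref{ass:sampling} and~\ref{ass:threshold}(i) if, for each $i$,
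\[
t\,F\{x:|x|>1,\ 0<|x_i|<4h^{\beta_i}\}\to0,
\]
and there is $\eta_i>0$ such that $th^{2\eta_i}\to0$ and
\[
g_i(s):=\E\Big[|M_s^{(i)}|\ind{|M_s^{(i)}|\le s^{\beta_i}}\Big]=O(s^{1+\eta_i})\qquad\text{as }s\downarrow0 .
\]
\end{corollary}

\begin{proof}
If $|U_s|\ge4\nu$ and $|J_s|<2\nu$, then $|M_s|>2\nu>|J_s|$. Considering also the cases $U_s=0$ and $0<|U_s|<4\nu$, we get
\[
|J_s|\ind{|J_s|<2\nu}\le|M_s|\ind{|M_s|<2\nu}+2\nu\ind{0<|U_s|<4\nu}+|M_s|\ind{U_s\ne0}.
\]
The second term has mean $o(\varepsilon)$ by \eqref{eq:poisson}. The third has mean $\E|M_s|\,\PP(U_s\ne0)\lesssim h^{3/2}=o(\varepsilon)$.

The first term is truncated at $2\nu$, whereas $g(s)$ is truncated at $\nu$, so we pass to a later time. Let $\kappa=3^{1/\beta}>2$ and $M'=M_{\kappa s}-M_s$. This increment is independent of $M_s$, and $\PP(|M'|\le\nu)\ge1/2$ for small $s$ by Chebyshev's inequality. On the event $\{|M_s|<2\nu,\ |M'|\le\nu\}$ we have
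\[
|M_s|\le|M_{\kappa s}|+|M'|,\qquad
|M_{\kappa s}|\le3\nu=(\kappa s)^\beta,\qquad
|M'|\le((\kappa-1)s)^\beta .
\]
Taking expectations over that event gives
\[
\tfrac12\E\big[|M_s|\ind{|M_s|<2\nu}\big]\le g(\kappa s)+g((\kappa-1)s)\lesssim h^{1+\eta}=o(\varepsilon).\qedhere
\]
\end{proof}

\begin{remark}
Assumption 7 of LPV imposes the conditions on $F$ and $M$ in Corollary~\ref{cor:infinite}, together with $\E|L_1|^4<\infty$, $\beta_i\in(0,1/4)$ and $th^{1-4\beta_i}\to0$. The last two imply Assumption~\ref{ass:threshold}(i). Hence Corollary~\ref{cor:infinite} contains their Theorem 4.4.
\end{remark}

\section{Application: graph CAR processes}\label{sec:graph}

The graph CAR model of LPV takes $A_k=\theta_{k1}I_d+\theta_{k2}\bar A^\T$, where $\bar A$ is a known normalized adjacency matrix with zero diagonal. Thus $\vect\A=R\theta$ for a known matrix $R$. This matrix has full column rank as soon as the graph has an edge; without an edge $\theta$ is not identifiable. Maximizing the likelihood over $\theta$, and then discretizing, gives their estimators
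\[
\theta^{\mathrm{ML}}_t=(R^\T[H]_tR)^{-1}R^\T H_t,\qquad
\hat\theta_t=(R^\T[\hat H]_tR)^{-1}R^\T\hat H_t .
\]
Their Theorem 5.1 is contained in the following statement.

\begin{corollary}
Let $R$ have full column rank, let $\vect\A^*=R\theta^*$ with $\A^*$ stable, and put $\mathcal K_\infty=R^\T\mathcal H_\infty R$. Then
\[
t^{-1}R^\T[H]_tR\toP\mathcal K_\infty,\qquad
\theta^{\mathrm{ML}}_t\toP\theta^*,\qquad
\sqrt t\,(\theta^{\mathrm{ML}}_t-\theta^*)\toL\mathcal N(0,\mathcal K_\infty^{-1}).
\]
Under the hypotheses of Theorem~\ref{thm:main}, the same holds for $[\hat H]_t$ and $\hat\theta_t$.
\end{corollary}

\begin{proof}
By \eqref{eq:H}, $\theta^{\mathrm{ML}}_t-\theta^*=-(R^\T[H]_tR)^{-1}R^\T\vect(\Sigma^{-1}N_t)$. By \eqref{eq:limits}, $t^{-1}R^\T[H]_tR$ tends to the positive definite matrix $\mathcal K_\infty$, and $t^{-1/2}R^\T\vect(\Sigma^{-1}N_t)\toL\mathcal N(0,\mathcal K_\infty)$. Now apply Slutsky's lemma. The proof of Theorem~\ref{thm:main} shows that $(\hat G_t,\hat N_t)$ also satisfies \eqref{eq:limits}, so the same argument covers $\hat\theta_t$.
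\end{proof}

\section{Conclusions and outlook}\label{sec:conclusions}

The limit theory of the thresholded estimator reduces to showing that its residual sum $\hat N_t$ is close to the Brownian integral $N_t$. Lemma~\ref{lem:inequality} does this with second moments only. Beyond square integrability, the jumps enter through a single truncated first moment.

Assumption~\ref{ass:threshold}(ii) bounds that moment in absolute value, so it makes no use of cancellation between positive and negative jumps. We have not treated hypotheses based on symmetry, such as the variant in Appendix D.5.1 of LPV. It would be interesting to know whether an equally short argument covers symmetric jumps of infinite variation, or thresholds chosen from the data.

\appendix
\section{Preliminaries}\label{app:prelim}

Besides basic stochastic calculus, the L\'evy--It\^o decomposition and Birkhoff's ergodic theorem, we use the following two results. The first is Girsanov's theorem under Bene\v{s}'s linear growth condition \citep[Theorem 3.5.1 and Corollary 3.5.16]{KS}. It serves only to identify $\Lambda$ as a likelihood.

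\begin{theorem}\label{thm:girsanov}
Let $W$ be a Brownian motion with positive definite covariance $\Sigma$. Let $f$ be a progressively measurable functional of $W$ such that $|f_s|\le C(1+\sup_{u\le s}|W_u|)$ for $s\le t$ and a constant $C$. Then
\[
\Lambda=\exp\Big\{\int_0^tf_s^\T\Sigma^{-1}\,dW_s-\frac12\int_0^tf_s^\T\Sigma^{-1}f_s\,ds\Big\}
\]
has mean one. Under $\Lambda\cdot\PP$, the process $W-\int_0^\cdot f_s\,ds$ is a Brownian motion on $[0,t]$ with covariance $\Sigma$.
\end{theorem}

The second is the central limit theorem for continuous local martingales; see, for example, \citet{vZ}.

\begin{theorem}\label{thm:clt}
Let $Z$ be a vector-valued continuous local martingale with $Z_0=0$. If $t^{-1}\langle Z\rangle_t$ converges in probability to a deterministic matrix $Q$ as $t\to\infty$, then $t^{-1/2}Z_t\toL\mathcal N(0,Q)$.
\end{theorem}

\end{document}
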